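\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Network Identification from Three Nodes for Generic 3-Connected Networks of Linearly Coupled Saturating Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steady-state probing identifies a diffusively-coupled network efficiently when every agent can be actuated and measured. We show that three agents can be enough, however many others are hidden. We consider linear couplings, and agents whose inverse steady-state relation is an unknown increasing affine map plus a bounded monotone nonlinearity, such as dry friction or a sigmoid. The limits of the nonlinearity, two points on its graph and some regularity bounds are assumed known. Under a general position condition, which holds for almost all weights on every 3-connected graph, our algorithm probes and measures three nodes and recovers the number $n$ of agents, the graph and the weights. Let $\kappa$ be a known bound on the size, the conditioning and the inverse accuracy. If the nonlinearity saturates at a polynomial rate, the algorithm uses $O(n^2\log\kappa)$ probes and one $n\times n$ matrix inversion, with input amplitudes and measurement precision polynomial in $\kappa$. For random weights on bounded-degree 3-connected expanders or on dense random graphs, $\kappa$ can be taken polynomial in $n$ with high probability. The number of probes is optimal among deterministic algorithms up to the factor $\log\kappa$. The number three is optimal in the worst case: for $\tanh$ agents, we construct two polynomially conditioned networks with different graphs whose responses differ by at most $e^{-n}$ whenever only two of the three nodes are actuated.
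\end{abstract}

\section{Introduction}
The behavior of a multi-agent network is governed by who interacts with whom, and how strongly. In power systems, mechanical assemblies and biological circuits, this information has to be inferred from experiments. Most nodes of such networks are out of the experimenter's reach, and even their number may be unknown.

One family of methods perturbs the network and records its reaction, using constant driving \cite{Timme} or node knockout \cite{Nabi}. Sharf and Zelazo \cite{SZ} developed this approach for globally convergent nonlinear networks. They linearize the steady-state equation, so the dynamics may be discontinuous, and identify $n$ agents at the cost of one matrix inversion. Their algorithm actuates and measures all $n$ agents. In \cite[Section V-B]{SZ} they observe that nonlinearity may compensate for missing actuators, subject to a rank condition and with all agents still measured.

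For linear networks, hidden nodes are a fundamental obstacle. The steady-state response at $b$ accessible nodes is a symmetric $b\times b$ matrix, described by Kron reduction \cite{DB}. Identification therefore requires special graphs and a number of accessible nodes that grows with the network \cite{CIM,Boyer,NV}. Johnson \cite{Johnson} extended the circular planar theory to nonlinear resistors. It is also known that nonlinearity can help, both in inverse problems for PDEs \cite{LLLS} and in directed networks \cite{VH,Vanelli}. In particular, Vanelli and Hendrickx \cite{Vanelli} show that one excited and one measured node suffice in a strongly connected discrete-time network. That result concerns local identifiability on a known graph, for generic weights and generic analytic nonlinearities. To our knowledge, no previous algorithm provably recovers large networks with cycles from noisy steady-state data at a bounded number of nodes in polynomial time.

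This paper gives such an algorithm for linearly coupled agents with a saturating nonlinearity. Global convergence permits large inputs, and a large input saturates almost every agent. With three inputs, we can set the drives of any two hidden agents while keeping all the others saturated. One of the two then serves as a switch and the other as a detector, which measures an entry of the inverse coupling matrix between two \emph{hidden} nodes. The contributions are the following:
\begin{itemize}
\item[i)] For partly known saturating nonlinearities (Assumption \ref{as.sat}) and under a general position condition, we identify the whole network from three nodes. For polynomial saturation rates, the numbers of scalar readings and of arithmetic operations match those of \cite{SZ}, up to a logarithm of the condition bound $\kappa$.
\item[ii)] We show that the condition holds for almost all weights on a 3-connected graph, and we bound $\kappa$ for random weights. The bound is polynomial in $n$ for bounded-degree 3-connected expanders and for dense random graphs.
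\item[iii)] We prove that for $\tanh$ agents, two actuated nodes require exponential precision in the worst case. We also show that deterministic algorithms need $\Omega(n^2)$ probes of polynomial precision.
\end{itemize}

Several ingredients have precedents. Locating switching surfaces by binary search, and learning weights from the way they meet, is used to extract feed-forward ReLU networks layer by layer \cite{CJM,RK}. Our networks have feedback and no layers. The link between connectivity and general position of harmonic embeddings is due to Linial, Lov\'asz and Wigderson \cite{LLW}, and Theorem \ref{thm.margin} is a quantitative variant of it. Our first lower bound is in the spirit of Mandache's instability theorem for the Calder\'on problem \cite{Mandache}.

Section \ref{sec.prelim} collects background, and Section \ref{sec.problem} states the problem. Section \ref{sec.alg} gives the algorithm, Section \ref{sec.practical} examines its hypotheses, and Section \ref{sec.lower} contains the lower bounds.

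\paragraph*{Notation}
A graph $\G=(\V,\EE)$ is undirected, with $\V=\{1,\ldots,n\}$ and incidence matrix $\E_\G$. We write $\mathrm e_i$ for the standard basis vectors, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean and spectral norms. The submatrix of $A$ with rows $X$ and columns $Y$ is $A_{XY}$. Arithmetic operations are counted at unit cost, and $O(n^\omega)$, with $\omega<3$, is the cost of inverting a positive-definite $n\times n$ matrix.

\section{Preliminaries}\label{sec.prelim}
\subsection{Networks with Terminals and Their Steady-States}
Each node $i$ carries a dynamical system with scalar input $u_i$ and scalar output $y_i$. Its constant input-output pairs form the steady-state relation $k_i$. Each edge carries a static gain $\nu_{ij}>0$. We put $N=\diag(\nu_e)$, and $\nu_{ij}=0$ for non-edges. The nodes in $T=\{1,2,3\}$ are the \emph{terminals}, and the rest are \emph{hidden}. With $B=[\mathrm e_1\ \mathrm e_2\ \mathrm e_3]$, the interconnection is
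\[
u=-\E_\G N\E_\G^\top y+Bw,\qquad z=B^\top y,
\]
where $w\in\R^3$ is the exogenous input and $z\in\R^3$ is the measured output. For constant $w$, a steady-state output $y$ satisfies
\begin{equation}\label{eq.incl}
Bw\in k^{-1}(y)+\E_\G N\E_\G^\top y .
\end{equation}
Convergence to a steady-state can be certified by passivity \cite{Burger,SZ}. Below, $y$ and $z$ denote steady-state values unless stated otherwise.

\subsection{Tools from Matrix and Graph Theory}
A \emph{Stieltjes matrix} is a symmetric positive-definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative \cite{BP}. Fischer's inequality states that $\det A\le\det A_{UU}\det A_{U^cU^c}$ for positive-definite $A$ \cite{HJ}. If $\|A^{-1}\|\|\hat A-A\|\le 1/2$, then $\|\hat A^{-1}\|\le2\|A^{-1}\|$ and
\begin{equation}\label{eq.pert}
\|\hat A^{-1}-A^{-1}\|\le 2\|A^{-1}\|^2\|\hat A-A\| .
\end{equation}

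\begin{defn}
The \emph{linking length} of $(\G,T)$ is the least $\ell$ such that every set of three nodes can be joined to $T$ by three vertex-disjoint paths with at most $\ell$ edges in total. Paths without edges are allowed.
\end{defn}
By Menger's theorem \cite{Diestel}, $\ell\le n-3$ for every 3-connected graph and every choice of terminals.

\section{Motivation and Problem Formulation}\label{sec.problem}
Consider rotating masses with viscous and dry friction, coupled through dampers. With the velocity $y_i$ as output,
\begin{equation}\label{eq.friction}
J_i\dot y_i\in-\alpha_iy_i-d_i-F_i\sgn(y_i)+u_i,
\end{equation}
where $\sgn(0)=[-1,1]$ and $d_i$ is a constant load. Here $k_i^{-1}$ is an affine map plus a bounded monotone relation. We study all agents with this property. Their dynamics enter only through the following two assumptions.

\begin{assump}\label{as.conv}
For every constant $w$ and every initial condition, the network converges to a steady-state.
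\end{assump}

\begin{assump}\label{as.sat}
We have $k_i^{-1}(y_i)=\alpha_iy_i+d_i+s_i(y_i)$, where $\alpha_i>0$, $d_i\in\R$, and $s_i\subset\R\times[-1,1]$ is a maximal monotone relation. The following data, common to all agents, are known.
\begin{enumerate}
\item[i)] A non-increasing function $\tau:(0,1)\to[0,\infty)$ such that $|f-\sgn y|\le\delta$ whenever $(y,f)\in s_i$ and $|y|>\tau(\delta)$.
\item[ii)] Two points $(b_1,c_1),(b_2,c_2)\in s_i$ with $-1<c_1<c_2<1$, and a constant $\Lambda\ge\max\{|b_1|,|b_2|,(c_2-c_1)^{-1}\}$, such that $|y-b_k|\le\Lambda|f-c_k|$ whenever $(y,f)\in s_i$ and $|f-c_k|\le1/\Lambda$, for $k=1,2$.
\end{enumerate}
\end{assump}

Apart from these data, the $s_i$ may be unknown and may differ between agents. Any known, bounded, non-constant maximal monotone nonlinearity shared by all agents satisfies the assumption. Indeed, a change of units and a shift of $d_i$ make its limits $\pm1$. Its inverse is monotone, hence differentiable almost everywhere, and any two points of differentiability give ii).

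We say that the agents have \emph{polynomial tails} if $\tau(\delta)\le C\delta^{-C}$ for a constant $C$. Examples are $\sgn$, the unit saturation, $\tanh$ and $\frac2\pi\arctan$.

\begin{prob}\label{prob}
A \emph{probe} applies a constant input $w\in\R^3$ and returns $\hat z(w)$ with $\|\hat z(w)-z(w)\|\le\eta$, the error being otherwise arbitrary. Using adaptively chosen probes, find $n$, the graph $\G$, the weights $\nu_{ij}$ and the gains $\alpha_i$, up to relabeling of the hidden nodes.
\end{prob}

Define the Stieltjes matrix $M=\diag(\alpha_i)+\E_\G N\E_\G^\top$, and let
\[
G=M^{-1},\qquad H=GB,\qquad K=B^\top GB .
\]
Denote the rows of $H$ by $h_i^\top$. Then $h_i\in\R^3$, and $h_k=K\mathrm e_k$ for $k\in T$.

\begin{defn}
The \emph{margin} of the network is $\gamma=\min_{i<j<k}|\det[h_i\ h_j\ h_k]|$. The network is \emph{$\kappa$-regular} if
\[
\kappa\ge\max\{100,\ n,\ \Lambda,\ 2\|d\|,\ \|M\|,\ \|G\|,\ 1/\gamma\}.
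\]
\end{defn}
The general position condition is $\gamma>0$. Under it, the network is $\kappa$-regular for all large $\kappa$.

\begin{prop}\label{prop.rep}
Under Assumption \ref{as.sat}, \eqref{eq.incl} has a unique solution for each $w$. There are $f_i\in s_i(y_i)$ such that
\begin{align}
y_i&=h_i^\top w-\big(G(f+d)\big)_i,\label{eq.y}\\
r(w)&:=Kw-z(w)=H^\top d+\textstyle\sum_i f_ih_i.\label{eq.r}
\end{align}
If the network is $\kappa$-regular, then $\|r(w)\|\le\kappa^2$, and for all $\delta\in(0,1)$,
\begin{equation}\label{eq.sat}
|h_i^\top w|>\tau(\delta)+\kappa^2\ \Longrightarrow\ |f_i-\sgn(h_i^\top w)|\le\delta .
\end{equation}
\end{prop}
\begin{proof}
The relation $y\mapsto My+d+s(y)$ is maximal monotone and strongly monotone, which gives existence and uniqueness. Multiplying $Bw=My+d+f$ by $G$ gives \eqref{eq.y} and \eqref{eq.r}. The bounds follow from $\|G(f+d)\|\le\kappa(\sqrt\kappa+\kappa/2)\le\kappa^2$.
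\end{proof}

\section{An Identification Algorithm Using Three Nodes}\label{sec.alg}
The algorithm has three stages, which we first describe informally. The first finds $K$ from three very large inputs, using the boundedness of $r$. After that, $r$ can be measured.

The second stage moves a large input along a line. By \eqref{eq.r} and \eqref{eq.sat}, $r$ stays nearly constant, except that it jumps by $2h_i$ when $h_i^\top w$ turns positive. The jumps count the hidden agents and reveal the vectors $h_i$.

The third stage treats one pair $i,j$ at a time. Pick a third node $k$. Since $\gamma>0$, we can prescribe $h_i^\top w=t$ and $h_j^\top w=\sigma P$, with $\sigma=\pm1$ and $P$ large, and make $h_k^\top w$ much larger still. Then $f_j\approx\sigma$, and every $f_l$ with $l\ne i,j$ is close to a sign $\sigma_l$ that does not depend on $t$ or $\sigma$. Only $f_i$ varies with $t$, so it can be read from $r$. By \eqref{eq.y}, agent $i$ passes through a known point $(b,c)\in s_i$ when $t$ is close to
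\begin{equation}\label{eq.tstar}
t_{ij}(\sigma,c)=b+cG_{ii}+\sigma G_{ij}+\sum_{l\ne i,j}\sigma_lG_{il}+(Gd)_i .
\end{equation}
Changing $\sigma$ isolates $G_{ij}$, and changing $(b,c)$ isolates $G_{ii}$. Inverting $G$ then gives the network.

To make this precise, we fix the parameters
\begin{equation}\label{eq.par}
\begin{gathered}
\e=\kappa^{-9},\quad \delta=\kappa^{-17},\quad P=\tau(\delta)+\kappa^3,\quad \eta=\kappa^{-36}/P,\\
R=\kappa^{15}(\tau(\eta)+\kappa^3),\qquad R_0=\kappa^{12}R/\eta .
\end{gathered}
\end{equation}
Given an estimate $\hat K$, each probe yields $\hat r(w)=\hat Kw-\hat z(w)$ and the scalar $\hat\phi(w)=\one^\top\hat r(w)$. The second stage uses the inputs $w(x)=R\hat K^{-1}[x,\,-1,\,\kappa^{-15}]^\top$ and, for a reference point $x'$, the test
\begin{equation}\label{eq.test1}
\hat\phi(w(x))-\hat\phi(w(x'))>\kappa^{-3}.
\end{equation}
For the third stage, let $k$ be the least index other than $i,j$, and let $\hat D_{ij}=[\hat h_i\ \hat h_j\ \hat h_k]^\top$. We use the inputs $w_{ij}^\sigma(t)=\hat D_{ij}^{-1}[t,\,\sigma P,\,\kappa^9P]^\top$ and the test
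\begin{equation}\label{eq.test2}
\hat\phi(w_{ij}^\sigma(t))>\tfrac{1+c}2\hat\phi(w_{ij}^\sigma(P))+\tfrac{1-c}2\hat\phi(w_{ij}^\sigma(-P)).
\end{equation}
To \emph{bisect} an interval with a test, evaluate the test at the midpoint. Keep the left half if it holds, and the right half otherwise. Repeat until the length is at most $\e$, and return the midpoint.

\begin{algorithm}
\caption{Network Identification from Three Nodes}\label{alg}
{\bf Input:} Probing access to the terminals, the data in Assumption \ref{as.sat}, and $\kappa$.

{\bf Output:} Estimates $\hat n$, $\hat\G$, $\{\hat\nu_{ij}\}$ and $\{\hat\alpha_i\}$.
\begin{algorithmic}[1]
\STATE Put $\hat h_k=\hat z(R_0\mathrm e_k)/R_0$ for $k\in T$, and $\hat K=[\hat h_1\ \hat h_2\ \hat h_3]$.
\STATE Put $\hat n=3$ and $x'=\e$.
\WHILE{\eqref{eq.test1} holds at $x=\kappa^7$}
\STATE Bisect $[x',\kappa^7]$ with \eqref{eq.test1} to get $\hat x$. Put $x''=\hat x+3\e$.
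\STATE Increase $\hat n$ by one. Put $\hat h_{\hat n}=\frac12\big(\hat r(w(x''))-\hat r(w(x'))\big)$, and then $x'=x''$.
\ENDWHILE
\FOR{distinct $i,j\le\hat n$, $\sigma=\pm1$ and $c\in\{c_1,c_2\}$}
\STATE Bisect $[-P,P]$ with \eqref{eq.test2} to get $\hat t_{ij}(\sigma,c)$.
\ENDFOR
\STATE For $i<j$, put $\hat G_{ij}=\hat G_{ji}=\frac12\big(\hat t_{ij}(1,c_1)-\hat t_{ij}(-1,c_1)\big)$.
\STATE For each $i$, choose any $j\ne i$ and put $\hat G_{ii}=\big(\hat t_{ij}(1,c_2)-\hat t_{ij}(1,c_1)-b_2+b_1\big)/(c_2-c_1)$.
\STATE Compute $\hat M=\hat G^{-1}$, $\hat\nu_{ij}=-\hat M_{ij}$ and $\hat\alpha=\hat M\one$.
\STATE Let $\hat\G$ consist of the pairs $i\ne j$ with $\hat\nu_{ij}>1/(2\kappa)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.main}
Consider a $\kappa$-regular network satisfying Assumptions \ref{as.conv} and \ref{as.sat}. Suppose that each probe has error at most $\eta$, as defined in \eqref{eq.par}.
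\begin{enumerate}
\item Algorithm \ref{alg} returns $\hat n=n$. After relabeling the hidden nodes, $|\hat\nu_{ij}-\nu_{ij}|\le\kappa^{-2}$ and $|\hat\alpha_i-\alpha_i|\le\kappa^{-2}$ for all $i\ne j$. If every edge has weight at least $1/\kappa$, then $\hat\G=\G$.
\item It uses $O(n^2\log P)$ probes of norm at most $R_0$, and $O(n^\omega+n^2\log P)$ arithmetic operations.
\item If the agents have polynomial tails, then $P$, $R_0$ and $1/\eta$ are at most $\kappa^{O(1)}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app.main}. Errors stay polynomial because each entry of $G$ is measured separately, and no estimated entry of $G$ from the third stage is used to find another.

\begin{rem}
Any accuracy can be reached by increasing $\kappa$. The algorithm of \cite{SZ} takes about $n^2$ scalar readings, and Algorithm \ref{alg} takes $O(n^2\log P)$. The price of using three nodes is that the readings are spread over more experiments, and that the inputs are large.
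\end{rem}

\begin{rem}
The exponents in \eqref{eq.par} are not optimized, and they are too large for direct practical use. Theorem \ref{thm.main} is a complexity statement. It also requires the model to remain valid at the amplitudes used.
\end{rem}

\section{Conditioning, Robustness and Prior Knowledge}\label{sec.practical}
Theorem \ref{thm.main} needs a positive margin, accurate probes, and some knowledge of the nonlinearity. We discuss these in turn.

\subsection{The Margin of Typical Networks}
\begin{thm}\label{thm.margin}
Let $\G$ have maximum degree $\Delta\ge1$ and linking length $\ell<\infty$. Fix $C\ge1$ and $\alpha_i\in[1/C,C]$. Let the weights $\nu_e$ be independent, with values in $(0,C]$ and densities at most $C$. Then $\|G\|\le C$, $\|M\|\le3C\Delta$, and $\gamma>0$ almost surely. With probability at least $1-1/n$,
\[
1/\gamma\le n^8(24C^2\Delta)^{\ell+3}.
\]
\end{thm}
\begin{proof}
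The norm bounds follow from Gershgorin's theorem. Fix a set $S$ of three nodes, and let $B_S$ have the columns $\mathrm e_i$, $i\in S$. Choose three disjoint paths from $T$ to $S$, with edge set $\EE'$ and vertex set $U$, such that $|U|=|\EE'|+3\le\ell+3$. Let $\E'$ consist of the columns of $\E_\G$ indexed by $\EE'$. Condition on the weights outside $\EE'$, and write $M=M_0+\E'N'\E'^\top$. Consider
\[
\Phi=\det\begin{bmatrix}M&B\\B_S^\top&0\end{bmatrix}=-\det M\det G_{ST}.
\]
Each weight enters through a rank-one term, so $\Phi$ is affine in each $\nu_e$. By the Schur complement formula,
\[
\frac{\Phi}{\prod_{e\in\EE'}\nu_e}=\pm\det\begin{bmatrix}M_0&B&\E'\\B_S^\top&0&0\\\E'^\top&0&-N'^{-1}\end{bmatrix}.
\]
Letting the weights in $\EE'$ tend to infinity shows that the coefficient of $\prod_{e\in\EE'}\nu_e$ in $\Phi$ is the right-hand side with $N'^{-1}$ replaced by $0$.

The matrices $[B\ \E']$ and $[B_S\ \E']$ vanish outside the rows $U$. On these rows they are square with determinant $\pm1$, because each path contains exactly one node of $T$ and one of $S$. Hence the coefficient is $\pm\det M_{U^cU^c}$, which does not involve the weights in $\EE'$. Thus $\Psi=\Phi/\det M_{U^cU^c}$ is multi-affine in those weights, with top coefficient $\pm1$. Fischer's inequality gives
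\[
|\det G_{ST}|\ge|\Psi|\,(3C\Delta)^{-(\ell+3)}.
\]

A variable $\nu$ with density at most $C$ satisfies, for all real $x$,
\[
\mathbf E|\nu-x|^{-1/2}\le C\int_{|t|\le1/(2C)}|t|^{-1/2}dt=\sqrt{8C}.
\]
Write $\Psi=\nu_e\Psi_1+\Psi_2$, where $\Psi_1,\Psi_2$ do not involve $\nu_e$. Then $\Psi_1$ is again multi-affine with top coefficient $\pm1$, and integrating over $\nu_e$ gives $\mathbf E|\Psi|^{-1/2}\le\sqrt{8C}\,\mathbf E|\Psi_1|^{-1/2}$. By induction, $\mathbf E|\Psi|^{-1/2}\le(8C)^{\ell/2}$. Summing over all $S$,
\[
\mathbf E\,\gamma^{-1/2}\le n^3(24C^2\Delta)^{(\ell+3)/2}.
\]
In particular $\gamma>0$ almost surely, and Markov's inequality gives the stated bound.
\end{proof}

The bound is polynomial whenever $\Delta^\ell$ is. We call $\G$ a \emph{$\theta$-expander}, for $0<\theta\le1$, if every set $X$ of at most $n/2$ nodes has at least $\theta|X|$ neighbors outside $X$.

\begin{prop}\label{prop.link}
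For any choice of terminals, a 3-connected $\theta$-expander has $\ell=O_\theta(\log n)$. A graph in which every two nodes have at least seven common neighbors has $\ell\le6$.
\end{prop}

The proof is in Appendix \ref{app.link}. The second case includes, with high probability, Erd\H{o}s--R\'enyi graphs with a constant edge probability.

\begin{cor}\label{cor.poly}
Let Assumptions \ref{as.conv} and \ref{as.sat} hold with fixed data and polynomial tails. Let $|d_i|\le C$, and let the gains and weights be as in Theorem \ref{thm.margin}, with $C$ fixed. For a suitable $\kappa$, each of the following holds with probability at least $1-2/n$.
\begin{enumerate}
\item On any 3-connected graph, with any three terminals, Algorithm \ref{alg} recovers $\G$ from $O(n^3\log n)$ probes, with $R_0$ and $1/\eta$ at most $2^{O(n\log n)}$.
\item If $\Delta^\ell\le n^{O(1)}$, it recovers $\G$ from $O(n^2\log n)$ probes and $O(n^\omega+n^2\log n)$ operations, with $R_0$ and $1/\eta$ at most $n^{O(1)}$. This covers bounded-degree 3-connected expanders and the dense graphs of Proposition \ref{prop.link}.
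\end{enumerate}
\end{cor}
\begin{proof}
With probability at least $1-1/n$, all weights are at least $1/(Cn^3)$. By Theorem \ref{thm.margin}, Theorem \ref{thm.main} then applies with $\log\kappa=O(\log n+\ell\log(2\Delta))$.
\end{proof}

\subsection{Noise and Finite Waiting Times}
The error in Problem \ref{prob} is adversarial, so it includes the error made by measuring before the network has settled. For the agents \eqref{eq.friction}, the function $\sum_iJ_i(y_i(t)-y_i(\infty))^2$ decays exponentially at rate at least $2/(\kappa\max_iJ_i)$. The waiting time is therefore logarithmic in the amplitude and in $1/\eta$.

Independent Gaussian noise of variance $\varsigma^2$ is handled by averaging $O(1+\varsigma^2\eta^{-2}\log P)$ repetitions of each probe. By a union bound, all averages are then within $\eta$ of the truth with probability at least $1-1/\kappa$. In case 2) of Corollary \ref{cor.poly}, a constant noise level thus still allows identification with polynomially many probes.

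\subsection{Knowledge of the Agents}
For dry friction, the friction levels of the hidden agents are not needed to find the graph.

\begin{cor}
Consider the agents \eqref{eq.friction}, with $F_i\in[1/\kappa,\kappa]$ known only at the terminals. Suppose that the bounds of $\kappa$-regularity hold and that all edge weights are at least $1/\kappa$. Then $\G$ can be recovered from $O(n^2\log\kappa)$ probes, with amplitude and precision $\kappa^{O(1)}$.
\end{cor}
\begin{proof}
Let $F=\diag(F_i)$, $\tilde y=Fy$ and $\tilde M=F^{-1}MF^{-1}$. Then \eqref{eq.incl} becomes $F^{-1}Bw\in\tilde M\tilde y+F^{-1}d+\sgn(\tilde y)$. The terminal signals are rescaled by known factors, and the new system is $\kappa^7$-regular. The proof of Theorem \ref{thm.main} uses no structure of $M$ beyond its being a Stieltjes matrix, so it applies to $\tilde M$. The off-diagonal entries of $\tilde M$ are $-\nu_{ij}/(F_iF_j)$, and they have magnitude at least $\kappa^{-3}$ on edges.
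\end{proof}

\begin{rem}
Part ii) of Assumption \ref{as.sat} cannot simply be dropped. Let $i$ be hidden, let $s_i=\tanh$, and let $0<\lambda<1$. Replace $G$ by $G+\lambda\mathrm e_i\mathrm e_i^\top$, and $s_i$ by the monotone relation $\{(y-\lambda f,f):(y,f)\in s_i\}$. By \eqref{eq.y}, the map $z(\cdot)$ is unchanged. The new coupling matrix is $M-\lambda M\mathrm e_i\mathrm e_i^\top M/(1+\lambda M_{ii})$. It describes a network in which all neighbors of $i$ are adjacent to one another.
\end{rem}

\section{Lower Bounds on the Number of Nodes and Probes}\label{sec.lower}
We now ask whether fewer terminals, or far fewer probes, could suffice. In this section $s_i=\tanh$ and $d=0$. Assumptions \ref{as.conv} and \ref{as.sat} hold, for instance, for the agents $\dot y_i=-\alpha_iy_i-\tanh y_i+u_i$, with $\Lambda=4$. We take $n=2m+3$, where $m$ is odd and sufficiently large.

\begin{thm}\label{thm.two}
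There are two $n^{18}$-regular networks of $n$ such agents, with all edge weights at least $n^{-4}$, such that:
\begin{enumerate}
\item the first graph is complete, and the second is complete except for one edge;
\item their responses satisfy $\|z(w)-z'(w)\|\le e^{-n}$ for every $w\in\R^3$ having a zero coordinate.
\end{enumerate}
\end{thm}

Algorithm \ref{alg} identifies both graphs with polynomial resources. With two actuators this is impossible, even when amplitudes are unlimited and all three terminals are measured.

\begin{cor}
Consider an algorithm that actuates at most two terminals in each probe. It cannot distinguish these two networks under adversarial errors of size $e^{-n}$. Under independent Gaussian noise of variance $\varsigma^2$ per coordinate, it needs at least $\frac49\varsigma^2e^{2n}$ probes to succeed on both with probability $2/3$.
\end{cor}
\begin{proof}
The adversary can answer $z(w)$ for both networks. In the Gaussian case, each probe adds at most $e^{-2n}/(2\varsigma^2)$ to the Kullback--Leibler divergence between the two transcripts. Success requires total variation distance at least $1/3$, so the bound follows from Pinsker's inequality.
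\end{proof}

\begin{thm}\label{thm.count}
Let $\kappa\ge n^{18}$ and $\kappa^{-O(1)}\le\eta\le1$. A deterministic algorithm that solves Problem \ref{prob} to accuracy $\kappa^{-2}$ for all $\kappa$-regular networks of $n$ such agents needs $\Omega(n^2)$ probes in the worst case.
\end{thm}

Both theorems rest on one family of networks. Let $\rho=n^{-3}$, and split the hidden nodes into clusters $\mathcal A_1,\mathcal A_2$ of size $m$. Assign to the nodes $i\in\mathcal A_k$ the numbers $\xi_i=k,\,k+\rho,\ldots,k+(m-1)\rho$.

\begin{lem}\label{lem.family}
Let $W$ be symmetric with $|W_{ij}|\le5$. Suppose that $W_{kl}=1$ for $k,l\in T$, and $W_{ik}=\xi_i^{k-1}$ for hidden $i$ and $k\in T$. Put $G=I+\rho W$ and $M=G^{-1}$. Then $\|G\|,\|M\|\le2$, the entries of $M\one$ are positive, $\gamma\ge n^{-18}$, and
\begin{equation}\label{eq.neumann}
|M_{ij}+\rho W_{ij}|\le26\rho/n^2\qquad(i\ne j).
\end{equation}
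In particular, if its off-diagonal entries are nonpositive, $M$ defines an $n^{18}$-regular network.
\end{lem}
\begin{proof}
The absolute row sums of $\rho W$ are at most $5/n^2$, and the entries of $(\rho W)^k$ have magnitude at most $5\rho(5/n^2)^{k-1}$. All claims except the one on $\gamma$ follow from the Neumann series.

We have $h_i=\rho[1,\xi_i,\xi_i^2]^\top$ for hidden $i$, and $h_k=\mathrm e_k+\rho\one$ for $k\in T$. Three hidden nodes give $\rho^3$ times a Vandermonde determinant, so the magnitude is at least $\rho^6$. For two hidden nodes,
\[
h_i\times h_j=\rho^2(\xi_j-\xi_i)[\xi_i\xi_j,\ -\xi_i-\xi_j,\ 1]^\top,
\]
whose inner product with a terminal vector $h_k$ has magnitude at least $\rho^3/2$. One hidden node and two terminals give at least $\rho(1-8\rho)$, and the three terminals give $1+3\rho$.
\end{proof}

Theorem \ref{thm.two} is proved in Appendix \ref{app.two}. The idea is to perturb the coupling between the clusters by a high-order finite difference. This is visible only if both clusters are unsaturated and the input is large enough to resolve their individual nodes. Two actuators cannot achieve both at once. We now prove Theorem \ref{thm.count}.

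\begin{proof}
In Lemma \ref{lem.family}, set $W_{ii}=1$, and let each $W_{ij}$ between distinct hidden nodes range over $\{1,1+1/\kappa,\ldots\}\cap[1,2]$. This gives at least $\kappa^{\binom{n-3}2}$ networks, all with the same $H$ and $K$.

Suppose that one output is correct for two of them. After relabeling, their matrices $M$ are within $4n\kappa^{-2}$ in norm, so their matrices $G$ are within $16n\kappa^{-2}<\rho/\kappa$. The vectors $h_i$ are at least $\rho^2$ apart, so the relabeling is trivial. Hence the two networks are equal.

Let the adversary return $Kw$ minus the point of $\eta\mathbb Z^3$ nearest to $r(w)$. Since $\|r\|\le\kappa^2$, each probe has at most $(3\kappa^2/\eta)^3=\kappa^{O(1)}$ possible answers. The decision tree therefore has depth $\Omega(n^2)$.
\end{proof}

\section{Conclusion}
For linearly coupled agents with a partly known saturating nonlinearity, three accessible nodes determine a network in general position. With polynomial tails, the cost is polynomial in the condition bound, which is itself polynomial in $n$ for random weights on well-linked graphs. For $\tanh$ agents, two actuators can require exponentially many noisy experiments. We have not treated nonlinear couplings, unbounded nonlinearities, or graphs in which two nodes separate hidden agents from the terminals. The two-node lower bound uses analyticity, and it remains open whether two nodes allow stable identification under dry friction.

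\appendices
\section{Proof of Theorem \ref{thm.main}}\label{app.main}
We need two lemmas. The first shows that bisection tolerates wrong answers near the threshold.

\begin{lem}\label{lem.bis}
Let $t^*$ lie in an interval. Suppose that, within the interval, a test fails at all $t\le t^*-\e$ and holds at all $t\ge t^*+\e$. Then bisection returns a point within $2\e$ of $t^*$.
\end{lem}
\begin{proof}
Each step preserves the property that $t^*$ is within $\e$ of the current interval. The final interval has length at most $\e$.
\end{proof}

\begin{lem}\label{lem.geom}
In a $\kappa$-regular network, put $\mu_i=\one^\top h_i$ and $a_i=K^{-1}h_i$. Then $\kappa^{-3}\le\mu_i\le2\kappa$ and $\|K^{-1}\|\le\kappa$. The vectors $a_i$ are entrywise nonnegative, $\|a_i\|\le\kappa^2$, and $a_k=\mathrm e_k$ for $k\in T$. For distinct $i,j,k$, we have $|\det[a_i\ a_j\ a_k]|\ge\kappa^{-4}$.
\end{lem}
\begin{proof}
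The vector $h_i$ is nonnegative, $\|h_i\|\le\kappa$, and $\gamma\le\kappa^2\|h_i\|$. This gives the bounds on $\mu_i$. As $K$ is a principal submatrix of $G$, its eigenvalues lie in $[1/\kappa,\kappa]$, which gives the norm and determinant bounds.

The matrix $A=HK^{-1}$ has rows $a_i^\top$, and its terminal rows form the identity. The hidden rows of $MA=BK^{-1}$ vanish. Hence the hidden rows of $A$ form the matrix $-(M_{T^cT^c})^{-1}M_{T^cT}$, which is nonnegative.
\end{proof}

We now prove the theorem, stage by stage.

\begin{proof}
\emph{Stage 1.} Each column of $\hat K-K$ has norm at most $(\kappa^2+\eta)/R_0$. Thus $\|\hat K-K\|\le\kappa^3/R_0=\kappa^{-9}\eta/R$. Whenever $\|w\|\le\kappa^9R$, it follows that
\begin{equation}\label{eq.meas}
\|\hat r(w)-r(w)\|\le2\eta,\qquad|\hat\phi(w)-\one^\top r(w)|\le4\eta .
\end{equation}

\emph{Stage 2.} Let $v(x)=[x,-1,\kappa^{-15}]^\top$ with $0\le x\le\kappa^7$, so that $\|v(x)\|\le2\kappa^7$. By \eqref{eq.pert}, $\|w(x)\|\le4\kappa^8R$, so \eqref{eq.meas} applies. Also,
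\[
|h_i^\top w(x)-Ra_i^\top v(x)|\le4\kappa\eta\le1 .
\]
By \eqref{eq.sat}, $f_2$ and $f_3$ stay within $\eta$ of $-1$ and $1$, respectively.

For $i\notin\{2,3\}$, we have $a_{i1}=\det[a_i\ \mathrm e_2\ \mathrm e_3]\in[\kappa^{-4},\kappa^2]$, and
\[
a_i^\top v(x)=a_{i1}(x-x_i),\qquad x_i=\frac{a_{i2}-\kappa^{-15}a_{i3}}{a_{i1}} .
\]
We call $x_i$ the crossing of $i$. We have $x_1=0$. For hidden $i$ we also have $a_{i2}\ge\kappa^{-4}$, so $0<x_i\le\kappa^6$. For distinct $i,j\notin\{2,3\}$,
\[
|x_i-x_j|\ge\frac{|\det[a_i\ a_j\ \mathrm e_3]|}{a_{i1}a_{j1}}-\kappa^{-9}\ge\kappa^{-8}-\kappa^{-9}\ge99\e .
\]
If $|x-x_i|\ge\e$, then $|h_i^\top w(x)|\ge R\kappa^{-13}-1$. By \eqref{eq.sat}, $f_i$ is then within $\eta$ of $\sgn(x-x_i)$.

We show by induction that $x'$ is at distance at least $\e$ from all crossings, and that the hidden nodes found so far are those with $x_i<x'$. This holds for $x'=\e$. Let $x_j$ be the first crossing to the right of $x'$.

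For $x\in[x',x_j-\e]$, every $f_l$ is within $2\eta$ of its value at $x'$. The left side of \eqref{eq.test1} is then at most $2\eta\sum_l\mu_l+8\eta\le5\kappa^2\eta$, so the test fails. If there is no crossing to the right of $x'$, the same bound holds at $x=\kappa^7$, and the loop ends.

For $x\ge x_j+\e$, the value $f_j$ has increased by at least $2-2\eta$. No other $f_l$ has decreased by more than $2\eta$, since it either remains saturated with the same sign or started within $\eta$ of $-1$. The left side of \eqref{eq.test1} is then at least $2\mu_j-5\kappa^2\eta>\kappa^{-3}$, so the test holds.

Lemma \ref{lem.bis} gives $x''\in[x_j+\e,x_j+5\e]$. Thus $x''$ is at distance at least $\e$ from all crossings, and $x_j$ is the only crossing in $[x',x'']$. This completes the induction, so $\hat n=n$. Label the hidden nodes in the order found. By \eqref{eq.r} and \eqref{eq.meas},
\begin{equation}\label{eq.herr}
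\|\hat h_j-h_j\|\le\|H\|\sqrt n\,\eta+2\eta\le\kappa^2\eta .
\end{equation}
By Stage 1, the same bound holds for the terminals.

\emph{Stage 3.} Fix $i,j,\sigma$ and one of the two known points $(b,c)$. Let $D=[h_i\ h_j\ h_k]^\top$. It is a submatrix of $G$, so $\|D\|\le\kappa$ and $\|D^{-1}\|\le\|D\|^2/|\det D|\le\kappa^3$. By \eqref{eq.pert} and \eqref{eq.herr}, $\|\hat D_{ij}^{-1}-D^{-1}\|\le4\kappa^8\eta$.

For $|t|\le P$, let $w=w_{ij}^\sigma(t)$ and $\bar w=D^{-1}[t,\sigma P,\kappa^9P]^\top$. Then $\|w\|\le4\kappa^{12}P\le R$, so \eqref{eq.meas} applies. For every node $l$,
\[
|h_l^\top(w-\bar w)|\le8\kappa^{18}P\eta\le\delta .
\]

For $l\ne i,j$, write $h_l=\lambda_1h_i+\lambda_2h_j+\lambda_3h_k$. Cramer's rule gives $|\lambda_1|,|\lambda_2|\le\kappa^4$ and $|\lambda_3|\ge\kappa^{-4}$. With $\sigma_l=\sgn\lambda_3$, we obtain $\sigma_lh_l^\top\bar w\ge(\kappa^5-2\kappa^4)P\ge P$. The sign $\sigma_l$ does not depend on $t$, $\sigma$ or $c$. Put $\sigma_j=\sigma$. Since $P-\delta>\tau(\delta)+\kappa^2$, \eqref{eq.sat} gives
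\begin{equation}\label{eq.frozen}
|f_l-\sigma_l|\le\delta\qquad\text{for all }l\ne i .
\end{equation}
In the same way, $f_i$ is within $\delta$ of $\pm1$ at $t=\pm P$.

Replacing the saturated values by their signs, and removing the measurement error, changes each reading in \eqref{eq.test2} by at most $\delta\sum_l\mu_l+4\eta\le3\kappa^2\delta$. Hence the left side of \eqref{eq.test2} minus its right side is within $6\kappa^2\delta$ of $\mu_i(f_i-c)$. Put $\beta=\kappa^{-11}$, so that $\mu_i\beta\ge\kappa^3\delta>6\kappa^2\delta$. The test then holds if $f_i\ge c+\beta$, and fails if $f_i\le c-\beta$.

Let $t^*=t_{ij}(\sigma,c)$, as in \eqref{eq.tstar}. Then $|t^*|\le\Lambda+\kappa^2\le P$. By \eqref{eq.y} and \eqref{eq.frozen},
\[
\big|t-t^*-(y_i-b)-G_{ii}(f_i-c)\big|\le2\kappa^2\delta .
\]
Suppose that $f_i<c+\beta$. Then $y_i\le b+\Lambda\beta$. This follows from monotonicity if $f_i<c$, and from Assumption \ref{as.sat} ii) otherwise. Since $0<G_{ii}\le\kappa$, we get $t-t^*\le2\kappa\beta+2\kappa^2\delta<\e$. So the test holds whenever $t\ge t^*+\e$. Symmetrically, it fails whenever $t\le t^*-\e$. By Lemma \ref{lem.bis}, $|\hat t_{ij}(\sigma,c)-t_{ij}(\sigma,c)|\le2\e$.

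\emph{Output and cost.} By \eqref{eq.tstar}, every entry of $\hat G-G$ has magnitude at most $4\kappa\e$, so $\|\hat G-G\|\le4\kappa^{-7}$. Thus $\hat G$ is positive definite, and \eqref{eq.pert} gives $\|\hat M-M\|\le8\kappa^{-5}$. Since $\nu_{ij}=-M_{ij}$ and $\alpha=M\one$, claim 1) follows.

There are $O(n^2)$ bisections. Each has $O(\log P)$ steps, because $P\ge\kappa^3$, and each step takes $O(1)$ probes and operations. Adding the inversion of $\hat G$ gives claim 2). Claim 3) is immediate from \eqref{eq.par}.
\end{proof}

\section{Proof of Proposition \ref{prop.link}}\label{app.link}
\begin{proof}
Fix a set $S$ of three nodes. For the second claim, pair the nodes of $T\setminus S$ with those of $S\setminus T$. Join each pair through a common neighbor that lies outside $S\cup T$ and has not been used. At most six candidates are excluded.

For the first claim, suppose that $k<3$ disjoint paths from $T$ to $S$ cover a set $U$ of $L$ nodes. It suffices to find $k+1$ such paths covering $O_\theta(L+\log n)$ nodes. By Menger's theorem, $k+1$ such paths exist, so we may assume $L<\theta n/8$. View the given paths as a flow with unit vertex capacities. It has an augmenting path, and augmentation uses only the nodes of that path and of $U$. We must bound the number of its nodes outside $U$.

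Call a component of $\G-U$ small if it has at most $n/2$ nodes. A union of components with at most $n/2$ nodes has all its outside neighbors in $U$, so it has at most $L/\theta<n/8$ nodes. Adding the small components one at a time shows that together they have at most $L/\theta$ nodes.

There is at most one other component. A ball in it gains at least one node per step until it has $2L/\theta$ nodes. It then grows by a factor of at least $1+\theta/2$ per step until it has more than $n/2$ nodes. Two such balls intersect, so this component has diameter $O_\theta(L+\log n)$.

Replace the part of the augmenting path between its first and last visits to this component by a shortest path inside it. Nodes outside $U$ carry no flow, so the result is still an augmenting path. It has $O_\theta(L+\log n)$ nodes outside $U$.
\end{proof}

\section{Proof of Theorem \ref{thm.two}}\label{app.two}
\begin{proof}
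\emph{The networks.} Let $W_0$ be as in Lemma \ref{lem.family}, with all entries between hidden nodes, including the diagonal, equal to $1$. By \eqref{eq.neumann}, $G=I+\rho W_0$ defines a complete network with weights at least $\rho/2$.

Let $p$ be supported on $\mathcal A_1$, with entries
\[
(-1)^a\binom{m-1}{a}\Big/\binom{m-1}{(m-1)/2},\qquad a=0,\ldots,m-1,
\]
in the order of increasing $\xi_i$. Define $q$ on $\mathcal A_2$ in the same way. Then $p^\top\one=q^\top\one=0$. The two central nodes $i_0,j_0$ satisfy $p_{i_0}q_{j_0}=1$. All other entries of $p$ and $q$ have magnitude at most $1-2/(m+1)\le1-4/n$. For $\lambda\in[0,2]$, Lemma \ref{lem.family} applies to
\[
G'=G-\lambda\rho(pq^\top+qp^\top),\qquad M'=G'^{-1}.
\]
By \eqref{eq.neumann}, $M'_{i_0j_0}$ is negative at $\lambda=0$ and positive at $\lambda=2$. Fix $\lambda$ at which it vanishes. Then $|\lambda-1|\le26/n^2$. Every other pair $i\ne j$ satisfies $-M'_{ij}\ge\rho(4/n-52/n^2)\ge n^{-4}$. So $M'$ defines the second network, and claim 1) holds.

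\emph{An approximate solution.} Fix $w$ with a zero coordinate. Let $y$ be the steady-state of the first network, and let $f=\tanh y$. Put $V(\xi)=w_1+w_2\xi+w_3\xi^2$. By \eqref{eq.y}, every hidden node satisfies $y_i+f_i=Q(\xi_i)$, where
\[
Q(\xi)=\rho V(\xi)-\rho\sum_{k\in T}f_k\xi^{k-1}-\rho\sum_{j\notin T}f_j .
\]
The polynomial $Q-\rho V$ and its derivative are bounded by $1$ on the complex disc $|\xi|\le3$. We claim that, after possibly exchanging the roles of $p$ and $q$, the vectors $\tilde y=y+\lambda\rho(p^\top f)q$ and $\tilde f=\tanh\tilde y$ satisfy
\begin{equation}\label{eq.claim}
|q^\top f|\le e^{-2n},\qquad\|\tilde f-f\|\le e^{-2n}.
\end{equation}

\emph{Case 1: $\rho\|w\|_\infty\le8n$.} Define $\psi$ on $\R$ by $\psi(t+\tanh t)=\tanh t$, so that $f_i=\psi(Q(\xi_i))$ for hidden $i$. The map $t+\tanh t$ has derivative at least $1$ on $\R$. Its second derivative is bounded on the strip $|\mathrm{Im}\,t|\le\pi/4$, where $|\tanh t|\le1$. By the inverse function theorem, there is an absolute constant $c_0\in(0,1)$ such that $\psi$ extends holomorphically, with $|\psi|\le1$, to the disc of radius $c_0$ about each real point.

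We have $|Q'|\le57n$ on $|\xi|\le3$. Hence $\psi\circ Q$ is holomorphic and bounded by $1$ on the disc of radius $c_0/(57n)$ about each point of $[1,2.1]$. Up to sign and a factor of at most one, $p^\top f$ is the finite difference of $\psi\circ Q$ of order $m-1$ with step $\rho$. This difference equals $\rho^{m-1}$ times a value of the derivative of order $m-1$. Cauchy's estimate gives
\[
|p^\top f|\le(m-1)!\Big(\frac{57n\rho}{c_0}\Big)^{m-1}\le\Big(\frac{57}{c_0n}\Big)^{m-1}\le e^{-2n}
\]
for large $n$. The same holds for $q^\top f$. Since $\tanh$ is 1-Lipschitz and $\lambda\rho\|q\|\le1$, \eqref{eq.claim} follows.

\emph{Case 2: $\rho\|w\|_\infty>8n$.} One coordinate of $w$ is zero. Solving for the other two in terms of $V(1)$ and $V(2)$ gives, in each of the three cases,
\[
\|w\|_\infty\le3\max\{|V(1)|,|V(2)|\}.
\]
On a cluster, $V$ varies by at most $7\|w\|_\infty/n^2$. So on one of the clusters, $V$ has constant sign and $|V|\ge\|w\|_\infty/4$. Let $q$ denote the vector supported on that cluster.

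On this cluster, all $y_j$ have the same sign and $|y_j|\ge2n-2$. Moreover, $|\tilde y_j-y_j|\le2\rho m\le1$. Hence $f_j$ and $\tilde f_j$ are within $2e^{-4n+6}$ of that common sign. Outside the cluster, $\tilde f=f$. Since $q^\top\one=0$, \eqref{eq.claim} follows for large $n$.

\emph{Comparison.} We have $y=G(Bw-f)$ and $B^\top p=B^\top q=0$. Therefore
\[
\tilde y-G'(Bw-\tilde f)=-\lambda\rho(q^\top f)p+G'(\tilde f-f).
\]
By \eqref{eq.claim}, this vector has norm at most $3e^{-2n}$. Multiplying by $M'$ gives $\|M'\tilde y+\tanh\tilde y-Bw\|\le6e^{-2n}$. The map $y\mapsto M'y+\tanh y$ is strongly monotone with constant $1/2$. The steady-state $y'$ of the second network thus satisfies $\|y'-\tilde y\|\le12e^{-2n}\le e^{-n}$. Finally, $B^\top\tilde y=B^\top y=z(w)$, which proves claim 2).
\end{proof}

\end{document}
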